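\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\rd}{\mathsf{rd}}
\providecommand{\nsqsubseteq}{\not\sqsubseteq}

\title{A Short Proof that Dismatching in $\EL$ is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dismatching problem in the Description Logic $\EL$ consists of arbitrary
subsumption constraints and of negated subsumption constraints with one ground
side. Baader, Borgwardt, and Morawska proved that it is NP-complete to decide
whether such a problem has a ground solution over a given finite signature. We
give a short, self-contained proof of their theorem. It shows directly that
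every solution can be generalized to one of polynomial size, when equal
subterms are shared. The proof needs no flattening, no transformation rules,
and no earlier result on unification. It also yields a deterministic version
of their reduction from dismatching to local disunification.
\end{abstract}

\maketitle

\section{Introduction}

Description logics are languages for defining the notions of an application
domain and reasoning about them. One of the smallest, $\EL$, has only
conjunction, existential restriction, and the top concept, yet it suffices for
large medical ontologies. Unification, proposed for description logics by
Baader and Narendran~\cite{BN01}, helps to find notions that have been entered
into an ontology twice. For example, the terms
\[
\exists\mathsf{cause}.(\mathsf{Virus}\sqcap\mathsf{Airborne})
\quad\text{and}\quad
\exists\mathsf{cause}.(\mathsf{Virus}\sqcap\exists\mathsf{spread\_by}.\mathsf{Air})
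\]
become equivalent if we regard $\mathsf{Airborne}$ as a variable and replace it
by $\exists\mathsf{spread\_by}.\mathsf{Air}$. Replacing it by
$\mathsf{Virus}\sqcap\exists\mathsf{spread\_by}.\mathsf{Air}$ works too, but
turns everything airborne into a virus. The negative constraint
$\mathsf{Airborne}\nsqsubseteq^?\mathsf{Virus}$ excludes this answer. Problems
in which every negative constraint has a variable-free side, as here, are
called \emph{dismatching problems}.

Unification in $\EL$ is NP-complete by a result of Baader and
Morawska~\cite{BM10a}, and Baader, Borgwardt, and Morawska~\cite{BBM15,BBM16}
extended this to dismatching. Their proof transforms the input by six rules
into a flat problem, and then uses the correctness of a SAT encoding of
unification~\cite{BM10b} to obtain a so-called local solution of that problem.

The proof given here starts from an arbitrary solution $\gamma$ and shrinks it
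in two steps. First, each constraint $G\nsqsubseteq^?D$ with ground $G$ is
replaced by a stronger \emph{positive} constraint $D\sqsubseteq^?W$ that
$\gamma$ still solves, where $W$ is a small ground term. Second, one operator
$E\mapsto[E]$ is applied to all values of~$\gamma$. This operator is monotone
and commutes with the constructors at the places where the problem uses them,
so it preserves the positive constraints. It only makes terms more general, so
it preserves the remaining negative constraints, whose right-hand sides are
ground. Its results are small enough to be guessed.

Sections~\ref{sec:sub} and~\ref{sec:disunif} contain the definitions and the
standard facts that we use, with proofs. Section~\ref{sec:small} carries out
the two steps and proves the theorem. Section~\ref{sec:local}, which is not
needed for the theorem, derives the reduction to local disunification. In
Section~\ref{sec:related} we say which ideas come from earlier work, and
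Section~\ref{sec:concl} concludes.

\section{Subsumption in $\EL$}
\label{sec:sub}

\emph{Concept terms} are formed from concept names $A$ and role names $r$ by
the grammar
\[ C ::= \top \mid A \mid C\sqcap C \mid \exists r.C. \]
An \emph{interpretation} $\I$ has a non-empty domain $\top^\I$, and provides a
subset $A^\I$ of it for each $A$ and a binary relation $r^\I$ on it for
each~$r$. We put $(C\sqcap D)^\I:=C^\I\cap D^\I$, and $(\exists r.C)^\I$ is the
set of elements with an $r^\I$-successor in~$C^\I$. The \emph{subsumption}
$C\sqsubseteq D$ holds if $C^\I\subseteq D^\I$ for all~$\I$, and $C\equiv D$
means that it holds in both directions. Subsumption is thus a preorder, and the
constructors are monotone with respect to it.

\emph{Atoms} are the terms of the form $A$ or $\exists r.C$. The set $\at(C)$
of \emph{top-level atoms} of $C$ is given by $\at(\top):=\emptyset$,
$\at(P):=\{P\}$ for an atom~$P$, and $\at(C\sqcap D):=\at(C)\cup\at(D)$. Each
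term is equivalent to the conjunction of its top-level atoms, the empty
conjunction being~$\top$. We write $\|C\|$ for the number of occurrences of
$\exists$ in~$C$, and $\rd(C)$ for their maximal nesting depth, the \emph{role
depth}. The next two lemmas are well known~\cite{BKM99,BM10a,Baa03}.

\begin{lem}\label{lem:sub}
Let $C,D$ be concept terms, $A$ a concept name, and $r$ a role name.
\begin{enumerate}
\item $C\sqsubseteq A$ iff $A\in\at(C)$.
\item $C\sqsubseteq\exists r.D$ iff $C'\sqsubseteq D$ for some
  $\exists r.C'\in\at(C)$.
\item If $C\sqsubseteq D$, then $\rd(C)\ge\rd(D)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\I$ have all concept terms as its domain, with
$A^\I:=\{C\mid A\in\at(C)\}$ and $r^\I:=\{(C,C')\mid\exists r.C'\in\at(C)\}$.
Induction on $\rd(C)$ gives $C\in C^\I$, and induction on $D$ shows that
$C\in D^\I$ implies $C\sqsubseteq D$. Hence $C\sqsubseteq D$ iff $C\in D^\I$,
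which yields (1) and~(2). Claim (3) follows from (2) by induction on~$D$.
\end{proof}

A term can be stored as a directed acyclic graph (DAG), in which several
occurrences of a subterm may share one node.

\begin{lem}\label{lem:dag}
Subsumption between terms given as DAGs is decidable in polynomial time.
\end{lem}
\begin{proof}
The top-level atoms of a node are found by descending through conjunction
nodes. We tabulate whether $C\sqsubseteq D$ for all pairs of nodes, bottom-up
in~$D$. For $D=\top$ the answer is yes, for a conjunction we combine two
earlier entries, and for an atom we use Lemma~\ref{lem:sub}(1) or~(2).
\end{proof}

\section{Disunification and dismatching}
\label{sec:disunif}

We use the setting of~\cite{BBM16}. Concept names are divided into
\emph{variables} and \emph{constants}, and a term without variables is
\emph{ground}. Every problem comes with a finite signature $\Sigma$ of concept
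and role names, which is part of the input and may contain names that the
problem does not mention. All terms are built over~$\Sigma$. A
\emph{substitution} $\sigma$ assigns a ground term to each variable, and
$\sigma(C)$ is the result of replacing the variables of $C$ accordingly.

\begin{defi}
A \emph{disunification problem} $\Gamma$ is a finite set of \emph{subsumptions}
$C\sqsubseteq^?D$ and \emph{dissubsumptions} $C\nsqsubseteq^?D$. A
\emph{solution} is a substitution $\sigma$ with $\sigma(C)\sqsubseteq\sigma(D)$
for each of the former and $\sigma(C)\nsqsubseteq\sigma(D)$ for each of the
latter. We call $\Gamma$ a \emph{dismatching problem} if each of its
dissubsumptions has at least one ground side. \emph{Dismatching} is the problem
of deciding whether a dismatching problem has a solution.
\end{defi}

A term $H$ is a \emph{filler} of $\sigma$ if some value $\sigma(X)$ has a
subterm of the form $\exists r.H$. We measure a substitution by its number of
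distinct fillers.

\begin{lem}\label{lem:guess}
Given a disunification problem $\Gamma$ and a number $n$ in unary, one can
decide in NP whether $\Gamma$ has a solution with at most $n$ fillers.
\end{lem}
\begin{proof}
List the fillers $H_1,\dots,H_k$ of a substitution $\sigma$ in order of role
depth. Up to equivalence, each $H_i$ is the conjunction of a set of constants
and atoms $\exists r.H_j$ with $j<i$, and the same holds for each $\sigma(X)$
with $j\le k$. We guess $k\le n$ and these sets, storing each $H_j$ as a
pointer. There are at most $n+|\Sigma|$ sets, with at most $(n+1)|\Sigma|$
elements each. Replacing the variables of $\Gamma$ by pointers to their values
gives DAGs of polynomial size, on which we check the constraints by
Lemma~\ref{lem:dag}.
\end{proof}

\section{Small solutions of dismatching problems}
\label{sec:small}

We first show that a dissubsumption between ground terms has a witness whose
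size depends only on the left-hand side.

\begin{lem}\label{lem:witness}
If $G,E$ are ground and $G\nsqsubseteq E$, then there is a ground term $W$ with
$E\sqsubseteq W$, $G\nsqsubseteq W$, and $\|W\|\le\|G\|+1$.
\end{lem}
\begin{proof}
We use induction on $\|G\|$. Choose $P\in\at(E)$ with $G\nsqsubseteq P$. If $P$
is a constant, take $W:=P$. Otherwise $P=\exists r.F$. Let
$\exists r.G_1,\dots,\exists r.G_k$, where $k\ge0$, be the top-level atoms of
$G$ that begin with~$\exists r$. For each $i$ we have $G_i\nsqsubseteq F$, so
induction provides a witness $W_i$ for $G_i$ and~$F$. Put
\[ W:=\exists r.(W_1\sqcap\dots\sqcap W_k). \]
Then $E\sqsubseteq\exists r.F\sqsubseteq W$. Since $G_i\nsqsubseteq W_i$ for
all~$i$, Lemma~\ref{lem:sub}(2) gives $G\nsqsubseteq W$. Finally,
$\|W\|\le1+\sum_i(\|G_i\|+1)\le1+\|G\|$.
\end{proof}

Next we define an operator that simplifies a ground term by remembering only
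the constants and a prescribed finite set of existential restrictions that
subsume it, and doing the same recursively inside these restrictions.

\begin{defi}\label{def:op}
Let $T$ be a finite set of ground terms. For a ground term $E$, we define $[E]$
as the conjunction, in some fixed order, of
\begin{itemize}
\item all constants $A$ with $E\sqsubseteq A$, and
\item all atoms $\exists r.[F]$ with $F\in T$ and $E\sqsubseteq\exists r.F$.
\end{itemize}
\end{defi}

This is a recursion on role depth, since $E\sqsubseteq\exists r.F$ implies
$\rd(F)<\rd(E)$ by Lemma~\ref{lem:sub}(3). Note that every existential
restriction in $[E]$, at any depth, has the form $\exists r.[F]$ with $F\in T$.

\begin{lem}\label{lem:op}
For all ground terms $E,E'$, constants $A$, and role names $r$:
\begin{enumerate}
\item[(a)] $E\sqsubseteq[E]$;
\item[(b)] if $E\sqsubseteq E'$, then $[E]\sqsubseteq[E']$;
\item[(c)] $[\top]\equiv\top$, $[A]\equiv A$, and
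  $[E\sqcap E']\equiv[E]\sqcap[E']$;
\item[(d)] if $E\in T$, then $[\exists r.E]\equiv\exists r.[E]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The constant conjuncts of $[E]$ subsume $E$ by definition. For the others,
induction on role depth gives $E\sqsubseteq\exists r.F\sqsubseteq\exists r.[F]$.

(b) By transitivity, every conjunct of $[E']$ is a conjunct of $[E]$.

(c) By Lemma~\ref{lem:sub}, no atom subsumes $\top$, the only atom subsuming
$A$ is~$A$, and an atom subsumes $E\sqcap E'$ iff it subsumes $E$ or~$E'$. So
in each case the two sides have the same top-level atoms.

(d) By Lemma~\ref{lem:sub}, the conjuncts of $[\exists r.E]$ are the atoms
$\exists r.[F]$ with $F\in T$ and $E\sqsubseteq F$. One of them is
$\exists r.[E]$, and by (b) it is subsumed by all the others.
\end{proof}

We can now shrink an arbitrary solution. Let $n(\Gamma)$ be the number of
occurrences of $\exists$ in $\Gamma$ plus the number of dissubsumptions
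in~$\Gamma$.

\begin{lem}\label{lem:small}
If $\gamma$ solves the dismatching problem $\Gamma$, then $\Gamma$ has a
solution $\sigma$ with at most $n(\Gamma)$ fillers such that
$\gamma(X)\sqsubseteq\sigma(X)$ for all variables~$X$.
\end{lem}
\begin{proof}
Replace each $G\nsqsubseteq^?D$ in $\Gamma$ with ground $G$ by
$D\sqsubseteq^?W$, where $W$ is given by Lemma~\ref{lem:witness} for $G$ and
$\gamma(D)$. The resulting problem $\Gamma'$ is solved by $\gamma$, has at most
$n(\Gamma)$ occurrences of~$\exists$, and all its dissubsumptions have ground
right-hand sides. Every solution $\sigma$ of $\Gamma'$ solves $\Gamma$, because
$\sigma(D)\sqsubseteq W$ and $G\nsqsubseteq W$ imply $G\nsqsubseteq\sigma(D)$.

Now put
\[
T:=\{\gamma(C)\mid \exists r.C\text{ is a subterm in }\Gamma'\text{ for some }r\}
\qquad\text{and}\qquad
\sigma(X):=[\gamma(X)].
\]
The fillers of $\sigma$ are among the terms $[F]$ with $F\in T$, so there are
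at most $n(\Gamma)$ of them. For every subterm $C$ in $\Gamma'$ we have
\[ \sigma(C)\equiv[\gamma(C)], \]
by induction on~$C$: for variables this is the definition of $\sigma$; for
$\top$, constants, and conjunctions use Lemma~\ref{lem:op}(c); and for
$C=\exists r.C'$ use Lemma~\ref{lem:op}(d), which applies since
$\gamma(C')\in T$.

For a subsumption $C\sqsubseteq^?D$ in $\Gamma'$, Lemma~\ref{lem:op}(b) now
gives
\[ \sigma(C)\equiv[\gamma(C)]\sqsubseteq[\gamma(D)]\equiv\sigma(D). \]
For a dissubsumption $C\nsqsubseteq^?G$ in $\Gamma'$, Lemma~\ref{lem:op}(a)
gives $\gamma(C)\sqsubseteq\sigma(C)$, so $\gamma(C)\nsqsubseteq G$ implies
$\sigma(C)\nsqsubseteq G$. Thus $\sigma$ solves $\Gamma'$, and hence~$\Gamma$.
Lemma~\ref{lem:op}(a) also gives $\gamma(X)\sqsubseteq\sigma(X)$ for all~$X$.
\end{proof}

\begin{exa}
The problem
\[
\{X\sqsubseteq^?B,\quad A\sqcap B\sqcap C\sqsubseteq^?X,\quad
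\exists r.X\sqsubseteq^?Y,\quad \top\nsqsubseteq^?Y,\quad
Y\nsqsubseteq^?\exists r.B\}
\]
with constants $A,B,C$ is used in~\cite{BBM16} to show that the atoms of a
problem may not suffice to build a solution. It is solved by
$\gamma(X)=A\sqcap B\sqcap C$ and $\gamma(Y)=\exists r.(A\sqcap C)$. Our
construction replaces $\top\nsqsubseteq^?Y$ by $Y\sqsubseteq^?\exists r.\top$.
This gives $T=\{A\sqcap B\sqcap C,\ B,\ \top\}$, and the solution
$\sigma(X)\equiv A\sqcap B\sqcap C$, $\sigma(Y)=\exists r.\top$.
\end{exa}

\begin{thm}\label{thm:main}
Dismatching in $\EL$ is NP-complete.
\end{thm}
\begin{proof}
Membership in NP follows from Lemmas~\ref{lem:guess} and~\ref{lem:small}.

For hardness, let $\varphi$ be a propositional formula in conjunctive normal
form. Take one constant~$A$, one role name~$r$, and variables $X_p,X_{\neg p}$
for each proposition $p$ of~$\varphi$. Let $\Gamma_\varphi$ consist of
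\begin{align*}
X_{\ell_1}\sqcap\dots\sqcap X_{\ell_k}&\sqsubseteq^?A
  &&\text{for each clause $\ell_1\lor\dots\lor\ell_k$,}\\
X_p\sqcap\exists r.X_{\neg p}&\nsqsubseteq^?A\sqcap\exists r.A
  &&\text{for each proposition $p$.}
\end{align*}
Say that $\sigma$ \emph{selects} the literal $\ell$ if
$\sigma(X_\ell)\sqsubseteq A$. If $\sigma$ solves $\Gamma_\varphi$, then it
selects a literal of each clause by Lemma~\ref{lem:sub}(1), and it never
selects both $p$ and~$\neg p$. So $\varphi$ is satisfiable. Conversely, a
satisfying valuation yields a solution: map $X_\ell$ to $A$ if $\ell$ is true,
and to $\top$ otherwise.
\end{proof}

\section{A deterministic reduction to local disunification}
\label{sec:local}

The goal-oriented algorithm and the SAT encoding of~\cite{BBM16} search for
local solutions of flat problems. We show that they can be applied to a
dismatching problem after naming its subterms and adding some trivial
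constraints.

An atom is \emph{flat} if it has the form $A$ or $\exists r.A$ for a concept
name~$A$. A problem is \emph{flat} if all sides of its constraints are
conjunctions of flat atoms, with a single atom on the right of each
subsumption. An \emph{assignment} $S$ gives each variable $X$ a set $S_X$ of
non-variable atoms occurring in the problem. It is \emph{acyclic} if the
relation ``$Y$ occurs in $S_X$'' has no cycle. In that case, we recursively let
$\sigma_S(X)$ be the conjunction of the terms $\sigma_S(P)$ for $P\in S_X$.
Substitutions of this form are \emph{local}, and \emph{local disunification}
asks whether a flat problem has a local solution. As observed in~\cite{BBM16},
this problem is NP-complete. Indeed, $S$ describes $\sigma_S$ as a DAG, so
Lemma~\ref{lem:dag} applies, while $\Gamma_\varphi$ above is flat and the
solutions constructed for it are local.

Let $\Gamma$ be a dismatching problem and $n:=n(\Gamma)$. Introduce a new
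variable $X_C$ for each non-variable subterm $C$ in~$\Gamma$, put $X_Y:=Y$ for
variables~$Y$, and take further new variables $Z_1,\dots,Z_{2n}$. The flat
problem $\Gamma^*$ consists of:
\begin{enumerate}
\item the constraints of $\Gamma$, with each side $C$ replaced by $X_C$;
\item for each non-variable subterm in $\Gamma$, the corresponding equation
\[
X_\top\equiv^?\top,\quad X_A\equiv^?A,\quad
X_{C\sqcap D}\equiv^?X_C\sqcap X_D,\quad\text{or}\quad
X_{\exists r.C}\equiv^?\exists r.X_C,
\]
where $K\equiv^?L$ stands for the subsumptions $K\sqsubseteq^?P$ with
$P\in\at(L)$ and $L\sqsubseteq^?P$ with $P\in\at(K)$;
\item $P\sqsubseteq^?P$ for each constant $P\in\Sigma$ and each
$P=\exists r.Z_i$ with $r\in\Sigma$ and $i\le2n$.
\end{enumerate}
It can be computed from $\Gamma$ in deterministic polynomial time.

\begin{cor}
Let $\Gamma$ be a dismatching problem. Every solution of $\Gamma^*$
solves~$\Gamma$, and if $\Gamma$ is solvable, then $\Gamma^*$ has a local
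solution.
\end{cor}
\begin{proof}
The equations (2) force $\sigma(X_C)\equiv\sigma(C)$, which proves the first
claim. For the second, take a solution $\sigma$ of $\Gamma$ with at most $n$
fillers (Lemma~\ref{lem:small}) and extend it by $\sigma(X_C):=\sigma(C)$. Any
new filler is $\sigma(C)$ for a subterm $\exists r.C$ in~$\Gamma$, so the
fillers can now be listed as $H_1,\dots,H_k$ with $k\le2n$. Put
$\sigma(Z_i):=H_i$ for $i\le k$ and $\sigma(Z_i):=\top$ for $i>k$. This adds no
fillers, and $\sigma$ solves~$\Gamma^*$.

For each variable $V$, obtain $S_V$ from $\at(\sigma(V))$ by replacing every
$\exists r.H_i$ by $\exists r.Z_i$. Because of~(3), $S$ is an assignment
for~$\Gamma^*$. If $Z_i$ occurs in $S_V$, then
$\rd(\sigma(Z_i))<\rd(\sigma(V))$. Hence $S$ is acyclic, and induction on
$\rd(\sigma(V))$ gives $\sigma_S(V)\equiv\sigma(V)$. So $\sigma_S$
solves~$\Gamma^*$.
\end{proof}

\section{Related work}
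\label{sec:related}

Theorem~\ref{thm:main} is due to Baader, Borgwardt, and
Morawska~\cite{BBM15,BBM16}, whose proof is the only earlier one known to us.
Its lower bound already follows from the NP-hardness of matching in
$\EL$~\cite{Kus01}. We have taken two ideas from~\cite[Section~4]{BBM16}. The
case distinction in Lemma~\ref{lem:witness} is that of their rule
\emph{Solving Left-Ground Dissubsumptions}, applied here to two ground terms
instead of a constraint. The observation that dissubsumptions with a ground
right-hand side survive generalization of a solution is also theirs.

Definition~\ref{def:op} descends from a construction of Baader and
Morawska~\cite{BM10b}, who used a SAT encoding to simplify their first
proof~\cite{BM10a} that unification is in NP. Given a unifier $\gamma$ of a flat
problem, they assign to each variable $X$ the non-variable atoms $D$ of the
problem with $\gamma(X)\sqsubseteq\gamma(D)$. Keeping only finitely many chosen
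successors is also the idea of the selection method in modal
logic~\cite[Section~2.3]{BRV01}.

The simplification comes from defining this construction on \emph{all ground
terms}, independently of any problem, and noticing that it is a monotone
partial homomorphism (Lemma~\ref{lem:op}). Preservation of subsumptions then
takes one line, where~\cite{BBM16} appeals to soundness and completeness of the
SAT encoding. Moreover, the argument applies to nested terms as they stand.
This matters because flattening can destroy the groundness of one side of a
dissubsumption, which~\cite{BBM16} handles by two special rules and a separate
induction. Lemma~\ref{lem:witness} takes the place of the other four rules, so
no termination, soundness, or completeness proof for a rule system remains.

\section{Conclusions}
\label{sec:concl}

A solvable dismatching problem in $\EL$ has a solution with linearly many
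fillers, and this places dismatching in NP. Problems without dissubsumptions
are included, so the argument also reproves the upper bound for unification,
for which Lemma~\ref{lem:witness} is not needed.

The proof does not settle general disunification in $\EL$. If both sides of
$C\nsqsubseteq^?D$ contain variables, a witness $W$ still splits the constraint
into $D\sqsubseteq^?W$ and $C\nsqsubseteq^?W$. However,
Lemma~\ref{lem:witness} then bounds $W$ only in terms of $\gamma(C)$, and not
in terms of the input.

\end{document}
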